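\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Factorial convergence of accelerated rearrangement methods]{Factorial convergence of accelerated rearrangement methods\\ for two-phase composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kao, Mohammadi, and Osting introduced an accelerated rearrangement method (ARM). For a scalar modification of it, applied to the one-dimensional Poisson problem, they showed that the classical geometric rate $L$ improves to $1-\sqrt{1-L}$. We prove this rate for ARM itself, near any nondegenerate maximizer in any dimension $d$. We then show that ARM can beat every geometric rate. With suitable extrapolation weights, its error after $k$ steps is at most $C^k(k!)^{-1/(d-1)}$ if $d\ge2$, and is doubly exponentially small if $d=1$. In the worst case, no extrapolation of earlier derivatives improves this exponent for the planar Poisson and eigenvalue problems, or for general objectives in any dimension. A monotone, parameter-free variant attains the same factorial rate. It does so from every initial density for the Poisson problem on a ball, and for both problems when the volume fraction is large.
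\end{abstract}

\maketitle

\section{Introduction}
In a two-phase composite optimization problem, fixed amounts of two materials are placed in a domain so as to optimize a quantity determined by a PDE. The composite membrane of lowest fundamental frequency is a standard example \cite{CGIKO}. The rearrangement method (RM), or thresholding algorithm, solves the PDE and moves one material onto a superlevel set of the derivative of the objective. Its cost is essentially the number of PDE solves, so we ask how small the error can be made with $k$ of them.

Kao, Mohammadi, and Osting \cite{KMO21} proved that RM converges at a geometric rate $L$ for the one-dimensional Poisson problem. Chambolle, Mazari-Fouquer, and Privat \cite{CMP} proved convergence in higher dimensions for large volume fractions, without a rate. Ferreri and Mazari-Fouquer \cite{FM} treated the Dirichlet energy on the two-dimensional torus. Without any nondegeneracy assumption, they showed that RM converges near local optimizers at an algebraic or geometric rate.

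The accelerated method ARM and its restarted version RARM are due to Kao, Mohammadi, and Osting \cite{KMO}. They proved that accumulation points of RARM along restarts are stationary \cite[Theorem 2.1]{KMO}. For the one-dimensional Poisson problem, they obtained the rate $1-\sqrt{1-L}$ for a modified method that extrapolates the center of an interval \cite[Theorem 2.7]{KMO}. Rates for ARM itself, and sharp rates in higher dimensions, were left open. They are the subject of this paper.

\subsection*{Formulation of the problem and the methods.}
Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected open set. Fix $0<f_-<f_+$ and $\delta\in(0,1)$, and put $V=\delta|\Omega|$. We maximize a convex functional $J$ over
\[
\cA=\{f_-+(f_+-f_-)\chi_D\colon D\subset\Omega,\ |D|=V\}.
\]
The weak-$*$ closure $\cB$ of $\cA$ consists of all $f$ with $f_-\le f\le f_+$ and the same integral. We write $H=H^1_0(\Omega)$ with norm $\|v\|=\|\nabla v\|_{L^2}$. The norm of $H^*=H^{-1}(\Omega)$ is $\|\cdot\|_*$, the duality pairing is $\la\cdot,\cdot\ra$, and $G=(-\Delta)^{-1}\colon H^*\to H$. The two \emph{model problems} are
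\begin{align}
J(f)&=\tfrac12\la f,Gf\ra &&\text{(extremal Poisson problem)},\label{e:Poisson}\\
J(f)&=\frac1{\lambda_1(f)}=\max_{\|u\|=1}\int_\Omega fu^2 &&\text{(extremal eigenvalue problem)}.\label{e:Eig}
\end{align}

For $g\in H$, let $P(g)$ be the set of maximizers of $\la\cdot,g\ra$ over $\cA$. By the bathtub principle, these are the densities with $\{g>c\}\subset D\subset\{g\ge c\}$ for some $c$, and they are also maximizers over $\cB$. Our results hold for any selection from $P(g)$. Given $f_0\in\cA$ and weights $\theta_k$, ARM is the iteration
\begin{equation}\label{e:ARM}
f_{k+1}\in P\big(J'(f_k)+\theta_k(J'(f_k)-J'(f_{k-1}))\big),\qquad f_{-1}=f_0.
\end{equation}
RM is the case $\theta_k=0$. The weights in \cite{KMO} are $\theta_k=k/(k+3)$, and RARM restarts this sequence from $0$ whenever $J$ would fail to increase.

\subsection*{Summary of results and outline.}
We work near a \emph{nondegenerate} local maximizer $f^*$. For the model problems, this means that the gradient of the state does not vanish at the threshold level and that $J$ falls off quadratically in $L^1$. We measure the error by
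\[
\cE(f)=\big(J(f^*)-J(f)\big)^{1/2},
\]
which controls $\|f-f^*\|_{L^1}$. Section~\ref{s:Prop} treats general objectives, and Section~\ref{s:Model} the model problems.
\begin{enumerate}
\item In every dimension, RM has a rate $L<1$, and ARM with a constant weight has the rate $1-\sqrt{1-L}$ (Theorem~\ref{t:Geo}).
\item Our main result, Theorem~\ref{t:Fact}, provides bounded weights for which \eqref{e:ARM} satisfies
\[
\cE(f_k)\le C^k(k!)^{-1/(d-1)}\cE(f_0)\quad(d\ge2),\qquad \cE(f_k)\le Ce^{-b^k},\ b>1\quad(d=1).
\]
\item The exponent $1/(d-1)$ is optimal in the worst case, even among methods that combine all earlier derivatives. This holds at every nondegenerate maximizer of the planar model problems, and over general objectives for every $d\ge2$ (Theorems~\ref{t:Lower} and~\ref{t:Sharp}).
\item A monotone method that uses no spectral information has only stationary accumulation points, with no hypothesis on restarts. If one of them is nondegenerate, the method converges at the factorial rate (Theorem~\ref{t:Global}). Theorem~\ref{t:Uncond} gives cases where this happens for every initial density.
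\end{enumerate}

Several ingredients have precedents. The eigenvalue problem that defines $L$ is of the Steklov type used in \cite{CMP} to diagonalize shape Hessians. D.~and G.~Wachsmuth \cite{WW} differentiated the sign function on $C^1$ and deduced superlinear convergence of Newton's method for bang-bang control. We need an $H^1$ version with a power remainder and a volume constraint, and our methods solve no Newton systems. Compactness is a classical source of superlinear convergence for Krylov and Broyden methods \cite{Winther,Griewank,Moret}, and reducing lower bounds to polynomial approximation is standard \cite{NY}. The method in (4) is a safeguarded Anderson acceleration \cite{Anderson}, regularized in the spirit of \cite{SAB}. Its analysis adapts Moret's determinant argument for linear equations \cite{Moret}.

\section{Convergence properties of accelerated rearrangement methods}\label{s:Prop}
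The standing assumption of this section is the following.
\begin{itemize}
\item[(A)] $J$ is convex and G\^ateaux differentiable on $\{f\in L^\infty(\Omega)\colon\operatorname{ess\,inf}f>0\}$, and $J'$ maps $\cB$ continuously from the weak-$*$ topology into $H$.
\end{itemize}
Then $J'(\cB)$ is bounded in $H$, and the subgradient inequality shows that $J$ is weak-$*$ continuous on $\cB$. Closeness in $\cB$ always refers to $\|\cdot\|_*$, which metrizes the weak-$*$ topology. A density $f^*\in\cB$ is \emph{stationary} if it maximizes $\la\cdot,J'(f^*)\ra$ over $\cB$.

\subsection{Linearization at a regular stationary point}
A stationary density $f^*$, with $g^*=J'(f^*)$, is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] We have $g^*\in C^{1,1/2}(\overline\Omega)$ and $f^*=f_-+(f_+-f_-)\chi_{D^*}$, where $D^*=\{g^*>c^*\}$, $c^*>0$, and $\nabla g^*\ne0$ on $\Gamma=\{g^*=c^*\}$.
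\item[(R2)] There are $\alpha\in(0,\frac2{d+4}]$ and a bounded, symmetric, nonnegative $S\colon H^*\to H$ such that $\|J'(f)-g^*-S(f-f^*)\|\le C\|f-f^*\|_*^{1+\alpha}$ for $f\in\cB$.
\end{itemize}
On the compact hypersurface $\Gamma\subset\Omega$, define
\[
d\nu=\frac{f_+-f_-}{|\nabla g^*|}\,d\mathcal H^{d-1},\qquad Y=\Big\{\psi\in L^2(\Gamma,\nu)\colon\int\psi\,d\nu=0\Big\}.
\]
Let $T\colon H\to Y$ be the compact operator $Te=e|_\Gamma-\bar e$, where $\bar e$ is the $\nu$-average of $e$. Its adjoint is $T^*\psi=\psi\nu\in H^*$. Set
\[
K=ST^*T\colon H\to H,\qquad K_\Gamma=TST^*\colon Y\to Y.
\]
These compact operators have the same nonzero spectrum, and $TK=K_\Gamma T$. The operator $K_\Gamma$ is self-adjoint, with eigenvalues $L:=\mu_1\ge\mu_2\ge\dots\ge0$. We call $f^*$ \emph{nondegenerate} if it is regular and $0<L<1$.

\begin{lem}\label{l:Lin}
Let $f^*$ be regular. For all $e\in H$ and $f\in P(g^*+e)$,
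\[
\|f-f^*-T^*Te\|_*+\|J'(f)-g^*-Ke\|\le C\|e\|^{1+\alpha},\qquad \|f-f^*\|_*+\|J'(f)-g^*\|\le C\|e\|.
\]
\end{lem}

\begin{proof}
Put $\phi=g^*-c^*$ and $\beta=2/(d+4)$. We first show that, if $e,v\in H^1(\Omega)$ and $\{\phi+e>0\}\subset D\subset\{\phi+e\ge0\}$, then
\begin{equation}\label{e:Key}
\Big|(f_+-f_-)\int_\Omega(\chi_D-\chi_{D^*})v\,dx-\int_\Gamma ev\,d\nu\Big|\le C\|e\|_{H^1}^{1+\beta}\|v\|_{H^1}.
\end{equation}
We localize $v$ by a partition of unity. We will use the embedding $H^1\subset L^{2+4/d}$ and the fact that $|\phi|\le|e|$ on $D\triangle D^*$. If $v$ is supported where $|\phi|$ is bounded below, the left side is at most $C\int|e|^{1+\beta}|v|$, and \eqref{e:Key} follows.

Otherwise, after a rotation, $v$ is supported in a chart $x\mapsto(y,t)=(x_1,\dots,x_{d-1},\phi(x))$ onto a box $Q\times(-t_1,t_1)$. There $(f_+-f_-)\,dx=\omega\,dy\,dt$ with $\omega\in C^{0,1/2}$, and $d\nu=\omega(y,0)\,dy$. For almost every $y$, put
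\[
m_e=\sup_t|e(y,t)|,\qquad a_e=\|e(y,\cdot)\|_{H^1(-t_1,t_1)},
\]
and define $m_v,a_v$ likewise. Then $m_e\le Ca_e$ and $|e(y,t)-e(y,0)|\le a_e|t|^{1/2}$. We must integrate
\[
E(y)=\int(\chi_D-\chi_{\{t>0\}})\,v\omega\,dt-(ev\omega)(y,0)
\]
over $Q$. The integrand vanishes for $|t|>m_e$, so $|E|\le Cm_em_v$. If $m_e<t_1$, then $\chi_D$ differs from $\chi_{\{t>-e(y,0)\}}$ only where $|t+e(y,0)|\le a_em_e^{1/2}$. Moreover, $v\omega$ varies by at most $Ca_vm_e^{1/2}$ on $|t|\le m_e$. Hence $|E|\le Cm_e^{1/2}a_ea_v$. If $m_e\ge t_1$, this second bound follows from the first. A weighted geometric mean of the two bounds gives
\[
|E|\le Cm_e^{1-\beta}m_v^{1-2\beta}(a_ea_v)^{2\beta}.
\]
Let $p=2+2/d$. Since $2(p-1)=2+4/d$,
\[
\int_Qm_e^p\,dy\le C\iint\big(|e|^p+|e|^{p-1}|\partial_te|\big)\le C\|e\|_{H^1}^p.
\]
Also $\|a_e\|_{L^2(Q)}\le C\|e\|_{H^1}$, and the same estimates hold for $v$. As $(2-3\beta)/p+2\beta=1$, H\"older's inequality proves \eqref{e:Key}.

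Since $\cB$ and $J'(\cB)$ are bounded, it suffices to prove the lemma for small $e$. The case $e=0$ is clear. Let $c^*+\kappa$ be a threshold level for $f$, and put $\kappa_\pm=\bar e\pm M\|e\|^{1+\beta}$. Apply \eqref{e:Key} to $e-\kappa_\pm$ and $v=1$. For a large fixed $M$ and all small $e\neq0$, we get
\[
|\{\phi+e\ge\kappa_+\}|<V<|\{\phi+e>\kappa_-\}|.
\]
Thus $\kappa_-\le\kappa\le\kappa_+$. Applying \eqref{e:Key} to $e-\kappa$ now gives $\|f-f^*-T^*Te\|_*\le C\|e\|^{1+\beta}$. The remaining estimates follow from (R2).
\end{proof}

For $f\in\cB$, write $w=f-f^*$ and $\gamma(f)=-\la w,g^*\ra=\int|\phi||w|$. By (R1), $|\{|\phi|\le t\}|\le Ct$, so $\|w\|_{L^1}\le Ct+\gamma(f)/t$ for all $t>0$. This gives the quantitative bathtub inequality (compare \cite{CMP})
\begin{equation}\label{e:Bath}
\|w\|_{L^1}^2\le C\gamma(f)\le C\|w\|_*.
\end{equation}

\begin{lem}\label{l:Growth}
Let $f^*$ be regular. For $f\in P(g^*+e)$,
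\begin{equation}\label{e:Gap}
J(f^*)-J(f)=\tfrac12\big((I-K_\Gamma)Te,Te\big)_Y+O(\|e\|^{2+\alpha}).
\end{equation}
If $L<1$, then every $f\in\cB$ close to $f^*$ satisfies $J(f)\le J(f^*)$ and
\begin{equation}\label{e:Growth}
\|f-f^*\|_{L^1}+\|f-f^*\|_*+\|J'(f)-g^*\|\le C\cE(f).
\end{equation}
\end{lem}

\begin{proof}
The function $\sigma(g)=\max_{\cB}\la\cdot,g\ra$ is convex, and the elements of $P(g)$ are subgradients. Integrating Lemma~\ref{l:Lin} along a segment gives
\[
\sigma(g^*+e)=\sigma(g^*)+\la f^*,e\ra+\tfrac12\|Te\|_Y^2+O(\|e\|^{2+\alpha}).
\]
Since $\sigma(g^*+e)\ge\la f,g^*+e\ra$, all $f\in\cB$ and $e\in H$ satisfy
\begin{equation}\label{e:Fenchel}
\gamma(f)\ge\la w,e\ra-\tfrac12\|Te\|_Y^2+O(\|e\|^{2+\alpha}),
\end{equation}
with equality if $f\in P(g^*+e)$. Integrating (R2) gives
\begin{equation}\label{e:Taylor}
J(f^*)-J(f)=\gamma(f)-\tfrac12\la w,Sw\ra+O(\|w\|_*^{2+\alpha}).
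\end{equation}
Substituting $w=T^*Te+O(\|e\|^{1+\alpha})$ proves \eqref{e:Gap}.

Taking for $e$ a small fixed multiple of $Gw$ in \eqref{e:Fenchel} gives $\gamma(f)\ge c\|w\|_*^2$. The Cauchy--Schwarz inequality for the form $\la\cdot,S\cdot\ra$ gives $\|TSw\|_Y^2\le L\la w,Sw\ra$. Hence the choice $e=Sw$ yields $(1+o(1))\gamma(f)\ge(1-L/2)\la w,Sw\ra$ as $f\to f^*$. By \eqref{e:Taylor},
\[
J(f^*)-J(f)\ge\Big(\frac{1-L}{2-L}-o(1)\Big)\gamma(f).
\]
Together with \eqref{e:Bath} and (R2), this proves \eqref{e:Growth}.
\end{proof}

In particular, $\cE(f)\le C\|e\|$ for $f\in P(g^*+e)$ and small $e$. We use this and \eqref{e:Growth} repeatedly.

\begin{rem}
At a regular point, $L<1$ is also necessary for quadratic growth in $L^1$, which is the stability notion of \cite{CMP}. Suppose $L\ge1$ and $K_\Gamma\psi=L\psi\ne0$, and take $f\in P(g^*+tST^*\psi)$. Then \eqref{e:Gap} gives $J(f^*)-J(f)\le o(t^2)$. Testing Lemma~\ref{l:Lin} against a smooth $v$ with $(\psi,Tv)_Y\neq0$ gives $\|f-f^*\|_{L^1}\ge c|t|$.
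\end{rem}

We denote the singular values of a compact operator by $s_1\ge s_2\ge\cdots$.

\begin{lem}\label{l:Sing}
If $d\ge2$, then $\mu_j+s_j(K)\le Cj^{-1/(d-1)}$. If $d=1$, then $K$ and $K_\Gamma$ have finite rank.
\end{lem}

\begin{proof}
For $d=1$, the set $\Gamma$ is finite. For $d\ge2$, cover $\Gamma$ by finitely many charts as above. In each, cover $\{t=0\}$ by the faces of $O(h^{1-d})$ nonoverlapping cubes of side $h$. If $e$ has mean zero on every cube, the trace and Poincar\'e inequalities give $\|Te\|_Y^2\le Ch\|e\|^2$. By the min-max principle, $s_j(T)^2\le Cj^{-1/(d-1)}$. Both $\mu_j$ and $s_j(K)$ are at most $\|S\|s_j(T)^2$.
\end{proof}

\subsection{Geometric convergence rates in every dimension}

\begin{thm}[Geometric rates]\label{t:Geo}
Let $f^*$ be nondegenerate, and put $r^*=1-\sqrt{1-L}$ and $\theta^*=(r^*)^2/L$. For all $f_0\in\cA$ close enough to $f^*$, the iteration \eqref{e:ARM} satisfies $\cE(f_k)\le C\pi_k\,\cE(f_0)$, where
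\begin{itemize}
\item[(i)] $\pi_k=L^k$ if $\theta_k\equiv0$;
\item[(ii)] $\pi_k=(k+1)(r^*)^k$ if $\theta_k\equiv\theta^*$;
\item[(iii)] $\pi_k=L^{k/2}$ for arbitrary, possibly adaptive, weights $\theta_k\in[0,1]$.
\end{itemize}
\end{thm}

\begin{proof}
Let $v_k=J'(f_k)-g^*$ and $W_k=(v_k,v_{k-1})$. By Lemma~\ref{l:Lin},
\[
W_{k+1}=M_kW_k+O(\|W_k\|^{1+\alpha}),\qquad M_k(v,v')=\big(K(v+\theta_k(v-v')),v\big).
\]
We claim that $\|M_{k-1}\cdots M_j\|\le C_0\pi_{k-j}$. Since $K=ST^*T$ and $TK=K_\Gamma T$, we may apply $T$ to the linear recurrence and diagonalize $K_\Gamma$. It then suffices to prove the corresponding bound, uniformly in $\mu\in[0,L]$, for
\[
b_{k+1}=\mu\big(b_k+\theta_k(b_k-b_{k-1})\big).
\]
Case (i) is immediate. In case (ii), $(1+\theta^*)^2L=4\theta^*$. The characteristic roots are therefore conjugate or equal, with modulus $\sqrt{\theta^*\mu}\le r^*$, which gives the bound. In case (iii), the identity
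\[
(1-\mu)b_{k+1}^2+\mu(b_{k+1}-b_k)^2=\mu\big[(1-\mu)b_k^2+\mu\theta_k^2(b_k-b_{k-1})^2\big]
\]
shows that the left side contracts by a factor at most $L$ per step. This proves the claim.

Suppose that $\|W_j\|\le2C_0\pi_j\|W_0\|$ for $j<k$. Variation of constants gives
\[
\|W_k\|\le C_0\pi_k\|W_0\|+C\|W_0\|^{1+\alpha}\sum_{j<k}\pi_{k-1-j}\pi_j^{1+\alpha}.
\]
In all three cases the sum is $O(\pi_k)$, so the induction closes if $\|W_0\|$ is small. Finally, $\|W_0\|\le C\cE(f_0)$ and $\cE(f_{k+1})\le C\|W_k\|$.
\end{proof}

\begin{rem}
The weight $\theta^*$ is the one found in \cite{KMO}. The factor $k+1$, absent there, reflects the solution $k(r^*)^k$ of the linearized recurrence. Part (iii) applies to RARM from any restart onward. Thus, if an accumulation point in \cite[Theorem 2.1]{KMO} is nondegenerate, the whole RARM sequence converges to it geometrically.
\end{rem}

\subsection{Factorial convergence of ARM}
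A constant weight uses only the inclusion $\operatorname{spec}K_\Gamma\subset[0,L]$. Variable weights can remove the eigenvalues one at a time. The nonlinear terms reintroduce the removed modes, so we repeat the removal in sweeps of growing length.

Let $\zeta_1>\zeta_2>\cdots$ be the distinct positive eigenvalues of $K_\Gamma$. If there are only finitely many, we continue the sequence by zeros.

\begin{thm}[Factorial rate for ARM]\label{t:Fact}
Let $f^*$ be nondegenerate.
\begin{itemize}
\item[(i)] Let $d\ge2$, and let $s=1/(d-1)$ or, more generally, any $s>0$ with $\zeta_j=O(j^{-s})$. There are weights $\theta_k\in[0,L/(1-L)]$ and a constant $C$ such that, for every $f_0\in\cA$ close enough to $f^*$, the iteration \eqref{e:ARM} satisfies
\[
\cE(f_k)\le C^k(k!)^{-s}\,\cE(f_0)\qquad\text{for all }k\ge0.
\]
\item[(ii)] If $d=1$, there are periodic weights and $b>1$ such that $\cE(f_k)\le Ce^{-b^k}$ for every $f_0\in\cA$ close enough to $f^*$.
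\end{itemize}
\end{thm}

\begin{proof}
Put $x_n=J'(f_{2n})-g^*$. A \emph{double step} with parameter $\zeta\in[0,L]$ is the choice
\[
\theta_{2n}=0,\qquad\theta_{2n+1}=\frac{\zeta}{1-\zeta}.
\]
Two applications of Lemma~\ref{l:Lin} give, uniformly in $\zeta$,
\[
x_{n+1}=\frac{K(K-\zeta)}{1-\zeta}\,x_n+O(\|x_n\|^{1+\alpha}),\qquad\|x_{n+1}\|\le C\|x_n\|.
\]
A \emph{sweep of length $m$} consists of $m$ double steps with parameters $\zeta_1,\dots,\zeta_m$, in this order. If a sweep starts from $x_n$, induction gives
\begin{equation}\label{e:SweepLin}
\|x_{n+m}-p_m(K)x_n\|\le C^m\|x_n\|^{1+\alpha},\qquad p_m(z)=\prod_{l=1}^m\frac{z(z-\zeta_l)}{1-\zeta_l}.
\end{equation}
With $q_m(z)=p_m(z)/z$, we have $p_m(K)=ST^*q_m(K_\Gamma)T$.

(i) The value $s=1/(d-1)$ satisfies $\zeta_j=O(j^{-s})$, by $\zeta_j\le\mu_j$ and Lemma~\ref{l:Sing}. The polynomial $q_m$ vanishes at $\zeta_1,\dots,\zeta_m$, and the rest of the spectrum lies in $[0,\zeta_{m+1}]$. Since $m!\le m^{m-1}$,
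\[
\|q_m(K_\Gamma)\|\le(1-L)^{-m}\zeta_{m+1}^{\,m-1}\prod_{l=1}^m\zeta_l\le C^m(m!)^{-2s}.
\]
Hence there is $C_1\ge1$ with
\begin{equation}\label{e:Sweep}
\|x_{n+m}\|\le C_1^m\big((m!)^{-2s}+\|x_n\|^\alpha\big)\|x_n\|.
\end{equation}
We define the weights by performing consecutive sweeps of lengths $m_0,m_1,\dots$, where
\[
N_0=0,\qquad m_j=1+\lfloor\alpha N_j/2\rfloor,\qquad N_{j+1}=N_j+m_j.
\]
Let $C_2=2C_14^{s(1+2/\alpha)}$. Since $\log(m_j!)\le(\alpha/2+o(1))\log(N_j!)$, all sufficiently small $x_0$ satisfy
\begin{equation}\label{e:Small}
\big(C_2^{N_j}(N_j!)^{-2s}\|x_0\|\big)^\alpha\le(m_j!)^{-2s}\qquad\text{for every }j.
\end{equation}

We prove by induction on $j$ that $\|x_N\|\le C_2^N(N!)^{-2s}\|x_0\|$ for $N=N_j$. This is trivial for $j=0$. Assume it for $j$, and let $1\le m\le m_j$. The first $m$ double steps of a sweep form a sweep of length $m$. Therefore \eqref{e:Sweep}, \eqref{e:Small}, and $(N+m)!\le2^{N+m}N!\,m!$ give
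\begin{equation}\label{e:Inside}
\|x_{N+m}\|\le2C_1^m4^{s(N+m)}C_2^N\big((N+m)!\big)^{-2s}\|x_0\|.
\end{equation}
For $m=m_j$ we have $N\le2m/\alpha$, so $2C_1^m4^{s(N+m)}\le C_2^m$. This closes the induction.

Now \eqref{e:Inside} gives $\|x_n\|\le(4^sC_2)^n(n!)^{-2s}\|x_0\|$ for every $n$. In particular, all iterates stay close to $f^*$. For $k\in\{2n+1,2n+2\}$, we have $\cE(f_k)\le C\|x_n\|$ and $k!\le4^{n+1}(n+1)^2(n!)^2$. Since $\|x_0\|\le C\cE(f_0)$, assertion (i) follows.

(ii) Choose $m$ with $\zeta_m=0$. Then $q_m$ vanishes on the spectrum of $K_\Gamma$, so $p_m(K)=0$. Repeat the sweep of length $m$. By \eqref{e:SweepLin}, $\|x_{(j+1)m}\|\le C\|x_{jm}\|^{1+\alpha}$, and hence
\[
C^{1/\alpha}\|x_{jm}\|\le\big(C^{1/\alpha}\|x_0\|\big)^{(1+\alpha)^j}.
\]
For small $x_0$, this proves (ii) with $b=(1+\alpha)^{1/(2m)}$.
\end{proof}

\subsection{A lower bound for extrapolation methods}
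We call $f_0,\dots,f_k$ an \emph{extrapolation sequence with bound $M$} if
\begin{equation}\label{e:Class}
f_{j+1}\in P\Big(\sum_{i\le j}c_{ij}J'(f_i)\Big),\qquad\sum_{i\le j}c_{ij}=1,\qquad|c_{ij}|\le M\qquad(0\le j<k).
\end{equation}
This includes RM, ARM, and RARM. The coefficients may be chosen with full knowledge of $J$, $f^*$, and $f_0$.

\begin{thm}[Worst-case lower bound]\label{t:Lower}
Let $f^*$ be nondegenerate. Suppose that $K_\Gamma$ has a sequence of eigenvalues $\xi_1>\xi_2>\cdots$ with
\begin{equation}\label{e:Sep}
\xi_j-\xi_{j+1}\ge c_0j^{-1-s}
\end{equation}
for some $c_0,s>0$. Then there is $c>0$ with the following property. For all $k\ge1$ and $M\ge1$, every neighborhood of $f^*$ contains some $f_0\in\cA\setminus\{f^*\}$ such that every extrapolation sequence with bound $M$ starting at $f_0$ satisfies
\[
\cE(f_k)\ge c^k(k!)^{-s}\,\cE(f_0).
\]
\end{thm}

\begin{proof}
Let $p$ be a polynomial of degree at most $k$ with $p(1)=1$. For $i,j\le k+1$, we have $|\xi_i-\xi_j|\ge c_0k^{-1-s}|i-j|$ and $|1-\xi_i|\le1$. Lagrange interpolation at these nodes gives
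\[
1=p(1)\le\Big(\frac{k^{1+s}}{c_0}\Big)^k\frac{2^k}{k!}\max_{j\le k+1}|p(\xi_j)|.
\]
Since $k^k\le e^kk!$, the maximum is at least $c_1^k(k!)^{-s}$, where $c_1=c_0e^{-1-s}/2$.

Let $\psi_j$ be unit eigenvectors for $\xi_j$, and put $v=\sum_{j\le k+1}\xi_j^{-1}ST^*\psi_j$. Then $Tv=\sum_{j\le k+1}\psi_j$. Take $f_0\in P(g^*+tv)$ with $t>0$ small. Define $p_0=1$ and $p_{j+1}(z)=z\sum_{i\le j}c_{ij}p_i(z)$, so that $\deg p_j\le j$ and $p_j(1)=1$. By Lemma~\ref{l:Lin} and induction, $f_j\in P(g^*+e_j)$ with
\[
e_j=t\,p_j(K)v+O(t^{1+\alpha}).
\]
For fixed $k$ and $M$, the remainder is uniform over all coefficients and selections. By \eqref{e:Gap},
\[
\cE(f_k)^2=\frac{t^2}2\sum_{j\le k+1}(1-\xi_j)p_k(\xi_j)^2+O(t^{2+\alpha})\ge\frac{(1-L)t^2}4\,c_1^{2k}(k!)^{-2s}
\]
for small $t$. Likewise $0<\cE(f_0)^2\le(k+1)t^2$, and the result follows.
\end{proof}

\subsection{A monotone, parameter-free method}
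The weights in Theorem~\ref{t:Fact} depend on the spectrum at $f^*$, and the result is local. Algorithm~\ref{a:Free} needs no spectral information and can start anywhere, at the price of storing earlier derivatives. It uses the fixed sequence $\tau_i=e^{-\sqrt i}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Any $f_{\rm in}\in\cA$.}
\textbf{Initialize:} $g_0=J'(f_{\rm in})$ and $f_0=\tilde f_0\in P(g_0)$.\;
\For{$n=0,1,2,\dots$}{
\textbf{(Residual.)} Put $h_n=J'(\tilde f_n)$ and $r_n=h_n-g_n$. If $r_n=0$, return the stationary density $\tilde f_n$.\;
\textbf{(Weights.)} Choose $c_0,\dots,c_n$ with $\sum c_i=1$ to minimize $\|\sum c_ir_i\|^2+\sum c_i^2\tau_i^2\|r_i\|^2$. Call the minimum $\eta_n^2$, with $\eta_n>0$.\;
\textbf{(Trial.)} Put $g=\sum c_ih_i$, choose $\tilde f\in P(g)$, and compute $h=J'(\tilde f)$.\;
\eIf{$\|h-g\|\le\eta_n/2$ and $\|h-J'(f_n)\|\le\tau_n\eta_0$}{
\textbf{(Accept.)} Put $g_{n+1}=g$ and $\tilde f_{n+1}=\tilde f$. Let $f_{n+1}$ be whichever of $\tilde f$ and $f_n$ has the larger value of $J$.\;
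}{
\textbf{(Fall back.)} Run RM from $f_n$ until consecutive iterates $f',f''$ satisfy $\|J'(f'')-J'(f')\|\le\eta_n/2$. Put $g_{n+1}=J'(f')$ and $f_{n+1}=\tilde f_{n+1}=f''$.\;
}
}
\caption{Parameter-free accelerated rearrangement method.}\label{a:Free}
\end{algorithm}

\begin{thm}[Global behavior and factorial rate]\label{t:Global}
Every fallback in Algorithm~\ref{a:Free} ends after finitely many steps, and $J(f_n)$ is nondecreasing. If the algorithm does not terminate, then the following hold.
\begin{itemize}
\item[(i)] Every weak-$*$ accumulation point of $\{f_n\}$ is stationary.
\item[(ii)] If some accumulation point $f^*$ is nondegenerate, then $f_n\to f^*$ in $L^1$. All but finitely many trials are accepted, so $n$ iterations require $n+O(1)$ evaluations of $J'$. For every $s>0$,
\begin{equation}\label{e:Limsup}
\limsup_{n\to\infty}\big((n!)^s\cE(f_n)\big)^{1/n}\le\limsup_{j\to\infty}j^ss_j(K).
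\end{equation}
The right side is finite for $s=1/(d-1)$ if $d\ge2$, and is zero for all $s$ if $d=1$.
\end{itemize}
\end{thm}

\begin{proof}
Along an infinite RM sequence, $J$ is nondecreasing by convexity. Any limit $(f',f'')$ of pairs of consecutive iterates therefore satisfies $J(f'')=J(f')$ and $\la f''-f',J'(f')\ra\ge0$. The convex function $J-\la\cdot,J'(f')\ra$ is minimized at $f'$, and hence also at $f''$. Thus $J'(f'')=J'(f')$, and by (A) each fallback ends. Monotonicity is clear. Testing the minimization with a single nonzero coefficient gives
\begin{equation}\label{e:Eta}
\|r_{n+1}\|\le\eta_n/2,\qquad\eta_{n+1}\le\sqrt2\,\|r_{n+1}\|\le\eta_n/\sqrt2.
\end{equation}

(i) Along a subsequence, let $f_n\to\hat f$ and $\tilde f_n\to\bar f$ weakly-$*$. Since $\|J'(f_n)-h_n\|\le\tau_{n-1}\eta_0$ and $r_n\to0$, we have $g_n\to J'(\hat f)$. As $\tilde f_n\in P(g_n)$, the limit $\bar f$ maximizes $\la\cdot,J'(\hat f)\ra$ over $\cB$. Moreover $J(f_n)\ge J(\tilde f_n)$, so
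\[
J(\hat f)\ge J(\bar f)\ge J(\hat f)+\la\bar f-\hat f,J'(\hat f)\ra.
\]
Hence $\hat f$ is a maximizer too.

(ii) \emph{Step 1: convergence.} Write $e_n=g_n-g^*$. The operator $I-K$ is invertible. By Lemma~\ref{l:Lin}, there is $\varepsilon>0$ such that $\|e_n\|\le\varepsilon$ implies $\|e_n\|\le C\|r_n\|$. By Theorem~\ref{t:Geo}(i), there is a neighborhood $U$ of $f^*$ such that $\|J'(f)-g^*\|\le\varepsilon/2$ along every RM sequence starting in $U$.

Suppose that $f_n\in U$ and $n$ is large. In either branch of the algorithm, $\|e_{n+1}\|\le\varepsilon$. Then $\|e_{n+1}\|\le C\eta_n$, so $\tilde f_{n+1}\in U$ and therefore $f_{n+1}\in U$. Since $f^*$ is an accumulation point, induction gives, for all large $n$,
\begin{equation}\label{e:Capture}
\|e_n\|\le C\|r_n\|,\qquad\cE(f_n)\le\cE(\tilde f_n)\le C\eta_{n-1}.
\end{equation}
Here $U$ is taken small enough for \eqref{e:Growth} to hold, so $f_n\to f^*$ in $L^1$. From now on, constants may depend on the sequence.

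\emph{Step 2: acceptance.} Let $\mathbf e_i$ be the unit vectors of $\ell^2$, and set
\[
\hat r_i=(r_i,\tau_i\|r_i\|\mathbf e_i)\in\widehat H:=H\oplus\ell^2.
\]
With the coefficients of iteration $n$, the vector $z_n=\sum c_i\hat r_i$ is the point of least norm in the affine hull of $\hat r_0,\dots,\hat r_n$. Thus
\begin{equation}\label{e:Orth}
\|z_n\|=\eta_n,\qquad(z_n,\hat r_i)=\eta_n^2\quad(i\le n).
\end{equation}
The unit vectors $\hat z_n=z_n/\eta_n$ lie in the span of the $\hat r_i$, and $(\hat z_n,\hat r_i)\to0$ for each $i$. Hence $\hat z_n\rightharpoonup0$.

Let $R_i=h_i-g^*-Ke_i$. By Lemma~\ref{l:Lin} and \eqref{e:Capture}, $\|R_i\|\le C\|r_i\|^{1+\alpha}$ for large $i$. Since $\|r_i\|=O(2^{-i/2})$, we get $\|R_i\|\le C\tau_i^2\|r_i\|$ for all $i$, after enlarging $C$. Therefore
\[
X(v,a)=Kv-\sum_ia_i\frac{R_i}{\tau_i\|r_i\|}
\]
defines a compact operator $X\colon\widehat H\to H$. From $r_i=(K-I)e_i+R_i$, we obtain
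\[
(K-I)(h_i-g^*)=Kr_i-R_i=X\hat r_i.
\]
The trial at iteration $n$ thus satisfies $(K-I)(g-g^*)=Xz_n$. Lemma~\ref{l:Lin} and the compactness of $X$ give
\begin{equation}\label{e:Trial}
h-g=\eta_nX\hat z_n+O(\eta_n^{1+\alpha})=o(\eta_n).
\end{equation}
Also $\|h-J'(f_n)\|\le C\eta_{n-1}=o(\tau_n)$, by \eqref{e:Capture} and \eqref{e:Growth}. Hence all late trials are accepted.

\emph{Step 3: the rate.} By \eqref{e:Trial} and \eqref{e:Eta}, $\hat r_{n+1}/\eta_n=(X\hat z_n,0)+w_n$ with $\|w_n\|\le C\tau_n$ for all $n$. Define $\widetilde X\colon\widehat H\oplus\ell^2\to\widehat H$ by
\[
\widetilde X(z,a)=(Xz,0)+\sum_na_n\tau_n^{-1/2}w_n,\qquad\text{so that}\qquad\frac{\hat r_{n+1}}{\eta_n}=\widetilde X(\hat z_n,\tau_n^{1/2}\mathbf e_n).
\]
The operator $\widetilde X$ is the sum of $K$, extended by zero, and an operator whose singular values decay faster than any power. Ky Fan's inequality $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ gives
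\begin{equation}\label{e:Fan}
\limsup j^ss_j(\widetilde X)\le\limsup j^ss_j(K).
\end{equation}
Let $\Delta_k$ be the volume of the parallelepiped spanned by $\hat r_{n+1}/\eta_n$, $0\le n<k$. An operator expands $k$-dimensional volume by at most the product of its first $k$ singular values. Since $\prod(1+\tau_n)<\infty$,
\begin{equation}\label{e:Vol}
\Delta_k\le C\prod_{j\le k}s_j(\widetilde X).
\end{equation}

For a lower bound, put $y=z_{n+1}/\eta_{n+1}^2-z_n/\eta_n^2$. By \eqref{e:Orth}, $y$ is orthogonal to $\hat r_0,\dots,\hat r_n$, and $\|y\|^2=\eta_{n+1}^{-2}-\eta_n^{-2}$. Since $z_n$ has no $\mathbf e_{n+1}$ component,
\[
(y,\hat r_{n+1})=1-\frac{(z_n,\hat r_{n+1})}{\eta_n^2}\ge1-\frac{\|r_{n+1}\|}{\eta_n}=:t_n.
\]
Here $t_n\ge1/2$ by \eqref{e:Eta}, and $t_n\to1$ by \eqref{e:Trial}. So $\hat r_{n+1}$ has distance at least $t_n\eta_{n+1}$ from the span of its predecessors, and
\[
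\Delta_k\ge\prod_{n<k}t_n\frac{\eta_{n+1}}{\eta_n}=e^{-o(k)}\frac{\eta_k}{\eta_0}.
\]
Combining this with \eqref{e:Vol}, \eqref{e:Fan}, and \eqref{e:Capture} proves \eqref{e:Limsup}. The last assertion is Lemma~\ref{l:Sing}.
\end{proof}

\section{Results for the Poisson and eigenvalue problems}\label{s:Model}

\subsection{Verification of the assumptions}
For \eqref{e:Poisson}, let $u_f=Gf$. For \eqref{e:Eig}, let $u_f$ be the positive principal eigenfunction with $\|u_f\|=1$. Elliptic regularity bounds $u_f$ in $W^{2,p}(\Omega)$ for each $p<\infty$, uniformly in $f\in\cB$.

\begin{lem}\label{l:Model}
Both model problems satisfy (A). A stationary density $f^*$ belongs to $\cA$, and it is regular, with $L>0$, as soon as $\nabla u_{f^*}\ne0$ on $\Gamma$.
\end{lem}

\begin{proof}
For \eqref{e:Poisson}, $J'(f)=Gf$, so (A) holds, and (R2) holds with $S=G$. For \eqref{e:Eig}, $J(f)$ is the simple top eigenvalue of the compact self-adjoint operator $A_fv=G(fv)$ on $H$. It is convex and differentiable, with $J'(f)=u_f^2$. By Rellich's theorem, weak-$*$ convergence of $f$ implies norm convergence of $A_f$. Then $u_f$ converges in $H$, and hence in $C^1(\overline\Omega)$. This proves (A).

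In both problems, $u^*=u_{f^*}$ is positive and $-\Delta u^*>0$ almost everywhere, so its level sets are null. The bathtub principle then gives $f^*\in\cA$ and all of (R1) except the gradient condition.

Assume that condition. We prove (R2) for \eqref{e:Eig} with $\alpha=1/(d+2)$. Let $w=f-f^*$, and assume, as we may, that $\varepsilon=\|w\|_*$ is small. Multiplication by $u^*$ is bounded on $H$ and $H^*$, so $\|A_wu^*\|\le C\varepsilon$. The embedding $H\subset L^{2+4/d}$ and \eqref{e:Bath}, which uses only (R1), give
\[
|J(f)-J(f^*)|\le\|A_w\|\le C\|w\|_{L^{(d+2)/2}}\le C\varepsilon^\alpha.
\]
Let $\cR$ be the inverse of $J(f^*)-A_{f^*}$ on the orthogonal complement of $u^*$ in $H$, extended by $\cR u^*=0$. Write $u_f=au^*+v$ with $v\perp u^*$ and $a=(1-\|v\|^2)^{1/2}$. Projecting the eigenvalue equation gives
\[
v=a\cR A_wu^*+O(\varepsilon^\alpha\|v\|).
\]
Thus $\|v\|\le C\varepsilon$ and $u_f-u^*=\cR G(u^*w)+O(\varepsilon^{1+\alpha})$. Interpolation with the uniform Lipschitz bound gives $\|u_f-u^*\|_{L^\infty}\le C\varepsilon^\alpha$, so $\|(u_f-u^*)^2\|\le C\varepsilon^{1+\alpha}$. Therefore (R2) holds with the symmetric nonnegative operator
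\begin{equation}\label{e:S}
Sw=2u^*\cR G(u^*w).
\end{equation}

Finally, $K_\Gamma$ is positive definite on $Y\neq\{0\}$. This is clear when $S=G$. For \eqref{e:S}, it holds because $u^*$ is constant on $\Gamma$, so that $G(u^*\psi\nu)\perp u^*$ for $\psi\in Y$.
\end{proof}

\subsection{Optimality of the factorial rate}
We use H\"ormander's form of Weyl's law \cite{Hormander}. Consider a self-adjoint classical elliptic pseudodifferential operator of order one, with positive principal symbol $p$, on a closed $n$-dimensional manifold. The number of its eigenvalues not exceeding $\Lambda$ is
\[
(2\pi)^{-n}\operatorname{vol}\{p\le1\}\,\Lambda^n+O(\Lambda^{n-1}).
\]

\begin{thm}[Sharpness]\label{t:Sharp}
Let $d\ge2$, and let $f^*$ be nondegenerate for \eqref{e:Poisson} or \eqref{e:Eig}.
\begin{itemize}
\item[(i)] The lower bound of Theorem~\ref{t:Lower} holds with $s=1$. For $d=2$, it matches Theorem~\ref{t:Fact} up to a factor $C^k$.
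\item[(ii)] There is a bounded, symmetric, nonnegative $Q\colon H^*\to H$ with the following property. For all small $\varepsilon>0$, the objective $J_\varepsilon(f)=J(f)+\frac\varepsilon2\la f-f^*,Q(f-f^*)\ra$ satisfies (A), has $f^*$ as a nondegenerate point, and obeys the lower bound with $s=1/(d-1)$.
\end{itemize}
\end{thm}

\begin{proof}
We first show that $\Gamma$ and $\rho=d\nu/d\mathcal H^{d-1}$ are smooth, by the partial hodograph transform \cite{KNS}. We have $-\Delta u^*=F(u^*)$ with $F$ bounded. Near a point of $\Gamma$, after a rotation, define $Z$ by $u^*(y,Z(y,t))=t$. Then $Z\in W^{2,p}$ for all $p<\infty$, and
\[
\Delta_yZ-\frac{2\nabla_yZ\cdot\nabla_yZ_t}{Z_t}+\frac{1+|\nabla_yZ|^2}{Z_t^2}Z_{tt}=F(t)Z_t.
\]
This equation is uniformly elliptic and invariant under translations in $y$. Repeated difference quotients in $y$ and interior $W^{2,p}$ estimates put every $y$-derivative of $Z$ in $W^{2,p}_{\rm loc}$. So $Z$ and $\nabla Z$ are smooth in $y$ on each level, as required.

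Let $q=0$ for \eqref{e:Poisson}, and $q=\lambda_1(f^*)f^*$ for \eqref{e:Eig}. The form $\int|\nabla v|^2-qv^2$ is nonnegative on $H$ and coercive on functions vanishing on $\Gamma$. Hence each $\varphi\in H^{1/2}(\Gamma)$ has a unique extension $v\in H$ with $-\Delta v=qv$ off $\Gamma$. Define $\cN$ by
\[
-\Delta v-qv=(\cN\varphi)\,\nu.
\]
Then $\rho\cN$ is the sum of the Dirichlet-to-Neumann maps of the two sides of $\Gamma$, and $q$ is constant on each side. Such maps are classical pseudodifferential operators with principal symbol $|\xi|$ \cite{Taylor}. Thus $\cN$ is self-adjoint on $L^2(\nu)$, with principal symbol $2|\xi|/\rho$.

For \eqref{e:Poisson}, $K_\Gamma$ is the compression of $\cN^{-1}$ to the hyperplane $Y$, so their eigenvalues interlace. For \eqref{e:Eig}, the kernel of $\cN$ consists of the constants. For $\psi\in Y$, the function $v=\cR G(\psi\nu)$ solves $-\Delta v-qv=\lambda_1(f^*)\psi\nu$. Since $(u^*)^2=c^*$ on $\Gamma$, formula \eqref{e:S} gives $K_\Gamma=2c^*\lambda_1(f^*)(\cN|_Y)^{-1}$. In both cases, there is $a>0$ such that
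\begin{equation}\label{e:Weyl}
\#\{j\colon1/\mu_j\le\Lambda\}=a\Lambda^{d-1}+O(\Lambda^{d-2}).
\end{equation}

(i) By \eqref{e:Weyl}, there is $\ell>0$ such that each interval $(2j\ell,(2j+1)\ell]$, $j\ge1$, contains the reciprocal of an eigenvalue $\xi_j$. Then
\[
\xi_j-\xi_{j+1}\ge\frac1{(2j+1)(2j+2)\ell},
\]
which is \eqref{e:Sep} with $s=1$.

(ii) Let $s=1/(d-1)$, and let $\psi_j$ be an orthonormal eigenbasis of $K_\Gamma$. Set
\[
Qw=\sum_jj^{-s}\mu_j^{-2}\la w,ST^*\psi_j\ra\,ST^*\psi_j.
\]
The vectors $\mu_j^{-1/2}T^*\psi_j$ are orthonormal for $\la\cdot,S\cdot\ra$, and $j^{-s}/\mu_j$ is bounded by \eqref{e:Weyl}. Bessel's inequality gives $0\le Q\le CS$, so $J_\varepsilon$ satisfies (A). Passing from $J$ to $J_\varepsilon$ leaves $g^*$ unchanged and replaces $S$ by $S+\varepsilon Q$. The eigenvalues become $\mu_j+\varepsilon j^{-s}$. They are less than one if $\varepsilon<1-L$. Their gaps are at least $\varepsilon(j^{-s}-(j+1)^{-s})$, which gives \eqref{e:Sep}.
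\end{proof}

\begin{rem}
For \eqref{e:Poisson}, $K$ is self-adjoint on $H$, so $s_j(K)=\mu_j$. In the plane, $a=\nu(\Gamma)/2\pi$ in \eqref{e:Weyl}. The bound \eqref{e:Limsup} for Algorithm~\ref{a:Free} then reads
\[
\cE(f_n)\le\frac1{n!}\Big(\frac{f_+-f_-}{2\pi}\int_\Gamma\frac{d\mathcal H^1}{|\nabla u^*|}+o(1)\Big)^n.
\]
\end{rem}

\subsection{Balls and large volume fractions}

\begin{thm}[Cases with no nondegeneracy hypothesis]\label{t:Uncond}
Every stationary density is nondegenerate in each of the following cases.
\begin{itemize}
\item[(i)] Problem \eqref{e:Poisson} on the unit ball of $\mathbb R^d$, for any $d\ge1$, $f_\pm$, and $\delta$. Here the stationary density is unique, and $L=(1-f_-/f_+)(1-\delta)$.
\item[(ii)] Problems \eqref{e:Poisson} and \eqref{e:Eig} on any $\Omega$, when $\delta$ exceeds some $\delta_0(\Omega,f_\pm)<1$.
\end{itemize}
In these cases, for every initial density, Algorithm~\ref{a:Free} either terminates at a strict local maximizer or converges to one at the rate \eqref{e:Limsup}.
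\end{thm}

\begin{proof}
Let $f^*$ be stationary, and write $u=u_{f^*}$.

(i) We use moving planes \cite{GNN}. For $0<t<1$, let $x^t$ be the reflection of $x$ in $\{x_1=t\}$, and put $w_t(x)=u(x^t)-u(x)$ on $\Sigma_t=\Omega\cap\{x_1>t\}$. Consider the property that $w_t\ge0$ on $\overline{D^*}\cap\Sigma_t$. It holds vacuously for $t$ near $1$, and it is closed in $t$. When it holds, $-\Delta w_t=f^*(x^t)-f^*(x)\ge0$ in $\Sigma_t$. Then $w_t>0$ in $\Sigma_t$, and Hopf's lemma gives $\partial_1u<0$ on $\Omega\cap\{x_1=t\}$. Since $u\in C^1$ and $\overline{D^*}$ is compact in $\Omega$, the property persists for slightly smaller $t$. It therefore holds for all $t\in(0,1)$. Letting $t\to0$ and varying the direction shows that $u$ is radial and decreasing.

Thus $D^*$ is the centered ball of radius $a=\delta^{1/d}$, and $|\nabla u|=f_+a/d$ on $\Gamma$. The space $Y$ is spanned by the spherical harmonics of degrees $l\ge1$, with only $l=1$ when $d=1$. The harmonic extension of such a function from $\Gamma$ has radial factor $(r/a)^l$ inside and $(r^{2-d-l}-r^l)/(a^{2-d-l}-a^l)$ outside. Computing the jump of the radial derivative gives
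\begin{equation}\label{e:Ball}
\zeta_l=\Big(1-\frac{f_-}{f_+}\Big)\frac{d\,(1-a^{2l+d-2})}{2l+d-2}.
\end{equation}
These numbers decrease with $l$, and $\zeta_1=(1-f_-/f_+)(1-\delta)<1$.

(ii) Stability for large volumes was found in \cite{CMP} for closely related problems, and we give a short proof in our setting. As $\delta\to1$, $u_f\to u_{f_+}$ in $C^1(\overline\Omega)$, uniformly in $f\in\cB$. Hence $c^*\to0$, and by Hopf's lemma $\Omega\setminus D^*$ lies in a boundary layer where $|\nabla u|\ge c>0$. So $f^*$ is regular. Since $\Delta u\le0$ and $|\Omega\setminus D^*|\to0$, every $e\in H$ satisfies
\[
\int_\Gamma e^2|\nabla u|\,d\mathcal H^{d-1}=\int_{\Omega\setminus D^*}\operatorname{div}(e^2\nabla u)\le C\|e\|_{L^2(\Omega\setminus D^*)}\|e\|=o(1)\|e\|^2.
\]
For \eqref{e:Poisson}, this gives $L=\|T\|^2=o(1)$. For \eqref{e:Eig}, it gives $\|T\|^2=o(1)/\sqrt{c^*}$. Also $\|\cR\|$ stays bounded, because $A_{f^*}\to A_{f_+}$. So $L\le2c^*\|\cR\|\|T\|^2=o(1)$. These estimates are uniform over stationary densities.

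The final assertion follows from Theorem~\ref{t:Global}, Lemma~\ref{l:Growth}, and the compactness of $\cB$.
\end{proof}

\begin{rem}
For $d=1$, part (i) recovers the constant $L$ of \cite{KMO21,KMO}. In that case $\dim Y=1$, so $p_1(K)=0$ in \eqref{e:SweepLin}. Thus, in the setting of \cite[Theorem 2.7]{KMO}, ARM with weights alternating between $0$ and $L/(1-L)$ converges locally at a doubly exponential rate. For $d\ge2$, \eqref{e:Ball} allows $s=1$ in Theorem~\ref{t:Fact}. By Theorem~\ref{t:Sharp}(i), the optimal rate on a ball is therefore $1/k!$, up to a factor $C^k$, in every dimension $d\geq2$.
\end{rem}

\section{Discussion and future directions}
The rate $1-\sqrt{1-L}$ depends only on the top eigenvalue of the interface operator $K_\Gamma$. This operator is compact, and the decay of its eigenvalues lets the same iteration converge factorially. For the planar model problems, two stored derivatives already give the best worst-case exponent available to any method of the form \eqref{e:Class}.

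Some questions remain. For a given model problem with $d\ge3$, our bounds place the optimal exponent between $1/(d-1)$ and $1$. We determine it only for the Poisson problem on a ball, where multiplicities make it equal to $1$. Outside the cases of Theorem~\ref{t:Uncond}, nondegeneracy is a hypothesis. It fails when maximizers form a continuum, and the \L ojasiewicz approach of \cite{FM} may help there. Finally, we assume exact PDE solves and thresholding, and we report no numerical experiments. It would be useful to know how much of the factorial regime is visible on a fixed mesh.

\begin{thebibliography}{99}
\bibitem{Anderson} D.~G. Anderson, \emph{Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp.~547--560.
\bibitem{CMP} A.~Chambolle, I.~Mazari-Fouquer, and Y.~Privat, \emph{Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems}, Math. Ann., 392 (2025), pp.~4181--4219.
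\bibitem{CGIKO} S.~Chanillo, D.~Grieser, M.~Imai, K.~Kurata, and I.~Ohnishi, \emph{Symmetry breaking and other phenomena in the optimization of eigenvalues for composite membranes}, Comm. Math. Phys., 214 (2000), pp.~315--337.
\bibitem{FM} L.~Ferreri and I.~Mazari-Fouquer, \emph{Convergence of the thresholding scheme for energy minimisation}, arXiv:2612.21713, 2026.
\bibitem{GNN} B.~Gidas, W.-M. Ni, and L.~Nirenberg, \emph{Symmetry and related properties via the maximum principle}, Comm. Math. Phys., 68 (1979), pp.~209--243.
\bibitem{Griewank} A.~Griewank, \emph{The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces}, SIAM J. Numer. Anal., 24 (1987), pp.~684--705.
\bibitem{Hormander} L.~H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math., 121 (1968), pp.~193--218.
\bibitem{KMO21} C.-Y. Kao, S.~A. Mohammadi, and B.~Osting, \emph{Linear convergence of a rearrangement method for the one-dimensional Poisson equation}, J. Sci. Comput., 86 (2021), article 6.
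\bibitem{KMO} C.-Y. Kao, S.~A. Mohammadi, and B.~Osting, \emph{An accelerated rearrangement method for two-phase composite optimization}, arXiv:2602.21352, 2026.
\bibitem{KNS} D.~Kinderlehrer, L.~Nirenberg, and J.~Spruck, \emph{Regularity in elliptic free boundary problems I}, J. Analyse Math., 34 (1978), pp.~86--119.
\bibitem{Moret} I.~Moret, \emph{A note on the superlinear convergence of GMRES}, SIAM J. Numer. Anal., 34 (1997), pp.~513--516.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SAB} D.~Scieur, A.~d'Aspremont, and F.~Bach, \emph{Regularized nonlinear acceleration}, Math. Program., 179 (2020), pp.~47--83.
\bibitem{Taylor} M.~E. Taylor, \emph{Partial Differential Equations II: Qualitative Studies of Linear Equations}, Springer, 1996.
\bibitem{WW} D.~Wachsmuth and G.~Wachsmuth, \emph{Continuous differentiability of the signum function and Newton's method for bang-bang control}, arXiv:2509.24829, 2025.
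\bibitem{Winther} R.~Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal., 17 (1980), pp.~14--17.
\end{thebibliography}

\end{document}
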